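# A Poly(log log n) Approximation for Independent Sets of Rectangles under Bag Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ axis-parallel rectangles with profits, partitioned into bags. The goal is to select pairwise disjoint rectangles of maximum total profit, at most one from each bag. The problem arises in resource allocation under varying capacity, and the best known approximation ratio is $O(\log n/\log\log n)$. We give a randomized polynomial time algorithm with expected ratio $O((\log\log n)^6)$, for arbitrary profits and arbitrary bags. We also show that the natural LP relaxation has integrality gap $\Omega(\sqrt{\log n/\log\log n})$, even for unit profits. Hence no rounding or primal-dual analysis against that relaxation can reach our ratio.

## 1 Introduction

Consider jobs that each need a contiguous portion of a resource, such as a frequency band or an address range, for an interval of time. One way of executing a job is a rectangle in the time-resource plane. A job usually has several alternatives, which form its *bag*, and at most one of them is needed. Map labeling has the same structure when each label has several candidate positions.

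Chakaravarthy, Choudhury, Gupta, Roy and Sabharwal [7] arrived at this problem from unsplittable flow on a line with bag constraints (BagUFP). They approximated the job instances of small demand within a constant factor and reduced those of large demand to rectangles with bags. The logarithmic factor in their guarantee comes entirely from the rectangle problem, which is the subject of this paper.

**BagMWISR - Problem Definition:** The input is a set of $n$ axis-parallel rectangles, partitioned into jobs. Each rectangle $e=X_e\times Y_e$ has a profit $p(e)>0$. A set $S$ of rectangles is feasible if its members are pairwise disjoint and belong to distinct jobs. We seek a feasible set maximizing $p(S)=\sum_{e\in S}p(e)$. □

**Special Cases of BagMWISR:** Two restrictions are classical.

- *Single rectangle per job:* this is the maximum weight independent set of rectangles problem (MWISR).
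- *One dimension:* if one horizontal line meets all the rectangles, we obtain the weighted job interval selection problem (WJISP).

**Prior Work:** WJISP is APX-hard [20] and has 2-approximation algorithms [4,5]. For MWISR, a ratio of $O(\log n)$ follows from the divide-and-conquer method of [2]. Chan and Har-Peled [9] obtained $O(\log n/\log\log n)$, and Chalermsook and Walczak [8] obtained $O(\log\log n)$, both by rounding the natural LP. Adamaszek and Wiese [1] gave a quasi-polynomial time approximation scheme, and Mitchell [18] gave a constant ratio for unit profits. Recent preprints announce a $(2+\epsilon)$-approximation [11] and a PTAS [16] for arbitrary profits; we use neither.

Much less is known once rectangles and bags are combined. Chakaravarthy et al. [7] obtained the ratio $4\lceil\log 2n\rceil$. Grandoni, Ingala and Uniyal [14] improved it to $O(\log n/\log\log n)$ by extending [9]. To our knowledge this is the best published bound, even in quasi-polynomial time. The dynamic programs for MWISR treat disjoint regions independently, and this fails when a bag has rectangles in many regions.

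**Our Results:** We prove the following.

- A randomized polynomial time algorithm for BagMWISR with expected approximation ratio $O((\log\log n)^6)$.
- A lower bound of $\Omega(\sqrt{\log n/\log\log n})$ on the integrality gap of the natural LP, even for unit profits.

The first result is an exponential improvement in the ratio. The second shows that the LP guarantee of [8] does not extend to bags, so a stronger relaxation is needed. We have not optimized the exponents, and the degree of the running time is large.

## 2 Overview

**Preprocessing.** Logarithms are binary, and $n$ is assumed to exceed a large constant. Let $L=\lceil\log n\rceil+2$ and $N=2^L-1$. After ranking the coordinates, every rectangle is a product of integer intervals in the grid $[N]^2$. A *line* is axis-parallel and runs between two consecutive coordinates, or along the border of the grid.

Scale the largest profit to $2n$, delete the rectangles of profit below 1, and round the other profits down to powers of two. Then split each job into one job per profit value. A solution of the new instance yields a solution of the original one with at least half the profit, by keeping the best rectangle of each original job. So, at a constant loss, all rectangles of a job $J$ have the same profit $p(J)\in[1,2n]$, and there are at most $L$ profit values. Let $\mathrm{Opt}$ be the optimum profit of this instance.

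Starting from $[N]$, recursively split each interval $D$ by removing its middle element $\mathrm{mid}(D)$. This gives a laminar family with $L$ levels. We call its members *rows* on the $y$-axis and *columns* on the $x$-axis. Let $\mathrm{row}(e)$ be the unique row $D$ with $\mathrm{mid}(D)\in Y_e\subseteq D$, and define $\mathrm{col}(e)$ likewise. Two rectangles with the same row are disjoint exactly when their $x$-intervals are.

**Reducing the total weight.** The first two steps make the total weight of all available positions close to the optimum. An *anchor* is a grid point with a weight.

**Lemma 1 (Anchors).** *In polynomial time we can compute a random feasible solution $S_0$, a set $\mathcal J'$ of jobs, and at most $n$ anchors, such that every rectangle $e$ of a job in $\mathcal J'$ contains an anchor of weight $p(e)$. Moreover, one of the following holds:*

*(a) $\mathbb E[p(S_0)]=\Omega(\mathrm{Opt})$;*

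*(b) the optimum over $\mathcal J'$ is at least $\mathrm{Opt}/2$, and the anchors have total weight $O(L^4\,\mathrm{Opt})$.*

A *slot* is a rectangle $s$ with a weight $w(s)$ and a set of *adjacent* jobs. Each adjacent job has profit $w(s)$ and owns a rectangle contained in $s$. For a set $\Sigma$ of slots, let $\mathrm{Opt}_\Sigma$ be the largest weight of a family of disjoint slots that can be matched to distinct adjacent jobs. Such a family gives a feasible solution of the same profit.

**Lemma 2 (Slots).** *From the output of Lemma 1 we can compute, in polynomial time, a set $\Sigma$ of at most $n$ slots. In case (b), $\mathrm{Opt}_\Sigma=\Omega(\mathrm{Opt})$ and $w(\Sigma)\le L^{50}\,\mathrm{Opt}_\Sigma$.*

**A stronger relaxation.** A *region* is a set $A\setminus B$, where $A$ and $B$ are possibly empty rectangles. A *choice tree* over $\Sigma$ is a rooted tree with the following structure.

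- Each internal node owns pairwise disjoint sets of grid points, called its *parts*. Its children are distributed among its parts.
- A part of the root is a region. A part of a child of $P$ is the intersection of $P$ with a region. The at most eight lines bounding the two rectangles of that region are the *lines of the part*.
- A leaf that is a child of $P$ is either blank or labeled with a slot contained in $P$. Every part has a blank child.

An *outcome* consists of the root and, recursively, exactly one child of each part of each selected node. The slots at its leaves are pairwise disjoint. Its *value* is the weight of a maximum weight matching of these slots to adjacent jobs.

**Lemma 3 (Trees).** *In polynomial time we can construct $O(\log^2L)$ choice trees over $\Sigma$, each of depth at most $L$. If $w(\Sigma)\le L^{50}\,\mathrm{Opt}_\Sigma$, one of them has an outcome of value $\Omega(\mathrm{Opt}_\Sigma/\log^3L)$.*

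The usual analysis of rounding on such a tree loses a factor proportional to its depth [13]. Our main lemma avoids this loss when the total slot weight is small.

**Lemma 4 (Rounding).** *Let $K\ge2$. Suppose that a choice tree of depth at most $K$ has an outcome of value $V$, and that $w(\Sigma)\le KV$. In time polynomial in $n$ and the size of the tree, we can sample an outcome of expected value $\Omega(V/\log^3K)$.*

We run the procedure of Lemma 4 on every tree of Lemma 3 and return the best solution found, including $S_0$. In case (a) the ratio is constant. In case (b), Lemma 4 applies to one of the trees with $K=L^{51}$, and the ratio is $O(\log^6L)$. This proves our main result.

**Theorem 1.** *BagMWISR has a randomized polynomial time algorithm that always returns a feasible solution, whose expected profit is an $\Omega(1/(\log\log n)^6)$ fraction of the optimum.*

As a by-product, the same bound holds for BagUFP, since the reduction of [7], based on [6], turns a ratio $r$ for BagMWISR into a ratio $4r+9$.

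The *natural LP* has a nonnegative variable for each rectangle. It requires the variables of each job, and those of the rectangles containing each point, to sum to at most 1.

**Theorem 2.** *For infinitely many $n$, the natural LP has integrality gap $\Omega(\sqrt{\log n/\log\log n})$ on instances with unit profits.*

Sections 3 to 6 prove Lemmas 1 to 4, and Section 7 proves Theorem 2.

## 3 Anchors

We use an LP that spreads each job over many rows and uses only a small fraction of the space. It can be rounded with constant loss. When its value is small, its dual supplies the anchors.

### 3.1 Algorithm

Let $\theta=1/(2L)$. The *row LP* maximizes $\sum_e p(e)x(e)$ over $x\ge0$, subject to

$$\sum_{e\in J}x(e)\le1,\qquad \sum_{e\in J:\ \mathrm{row}(e)=D}x(e)\le\theta,\qquad \sum_{e:\ \mathrm{row}(e)=D,\ t\in X_e}x(e)\le\theta$$

for all jobs $J$, rows $D$ and $t\in[N]$. Its dual minimizes $\sum\alpha(J)+\theta\sum\lambda(J,D)+\theta\sum\beta(D,t)$ over nonnegative variables, subject to

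$$\alpha(J)+\lambda(J,\mathrm{row}(e))+\sum_{t\in X_e}\beta(\mathrm{row}(e),t)\ge p(J)\qquad(e\in J).\tag{1}$$

The *column LP* is symmetric, with dual variables $\alpha',\lambda',\beta'$. Solve both programs and their duals, and let $U$ be the sum of the two optimal values.

**Computing $S_0$.** Mark each row independently with probability $\theta$. A marked row is *active* if no larger row containing it is marked. Active rows are disjoint, so the rectangles whose rows are active form a WJISP instance when these rows are laid side by side.

Solve this instance by the two-phase method of [4,5]. Scan the intervals by right endpoint. Whenever the dual constraint of an interval in the natural LP is violated, make it tight by raising the variables of its job and of its right endpoint by the same amount $\delta$. Then select greedily among the raised intervals in reverse order. Each raise costs $2\delta$ and contributes at least $\delta$ to the selected profit, so we obtain at least half of the LP value.

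Do the same for columns, and let $S_0$ be the better solution.

**Computing the anchors.** Write $\lambda(J)=\sum_D\lambda(J,D)$, and likewise $\lambda'(J)$. Let $\mathcal J'$ consist of the jobs with

$$\alpha(J)+\alpha'(J)+\theta\lambda(J)+\theta\lambda'(J)\le p(J)/3.\tag{2}$$

For each profit value $w$, use the greedy hitting set algorithm to pierce all rectangles of profit $w$ that belong to jobs in $\mathcal J'$. The chosen points become anchors of weight $w$.

### 3.2 Analysis

Let $x$ be optimal for the row LP. Let $Z_J$ be the sum of $x(e)/\theta$ over the rectangles $e\in J$ whose rows are marked. For $e\in J$ with an active row, put $x'(e)=x(e)/(\theta\max\{1,Z_J\})$. This is feasible for the natural LP of the WJISP instance.

A row is active with probability at least $\theta/2$. Given that $\mathrm{row}(e)$ is active, $\mathbb E[Z_J]\le2$: that row contributes at most 1, and the other rows contribute at most 1 in expectation. Jensen's inequality gives $\mathbb E[x'(e)]\ge x(e)/6$. The same holds for columns, so $\mathbb E[p(S_0)]\ge U/24$. Thus (a) holds if $U\ge\mathrm{Opt}/6$.

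Suppose that $U<\mathrm{Opt}/6$. The jobs violating (2) have total profit at most $3U$, so the optimum over $\mathcal J'$ is at least $\mathrm{Opt}/2$.

For $J\in\mathcal J'$, call a row $D$ *heavy* if $\lambda(J,D)\ge p(J)/3$, and define heavy columns likewise. There are at most $3\lambda(J)/p(J)$ heavy rows and, by (2), at most $2L$ heavy columns. Define a measure $\nu$ on the grid by adding up:

- mass $3\beta(D,t)$ at $(t,\mathrm{mid}(D))$, and mass $3\beta'(D,t)$ at $(\mathrm{mid}(D),t)$;
- mass $p(J)$ at $(\mathrm{mid}(D'),\mathrm{mid}(D))$, for each $J\in\mathcal J'$ and each of its heavy columns $D'$ and heavy rows $D$.

The total mass is $|\nu|=O(L^2U)$. Let $e$ belong to a job in $\mathcal J'$. By (1), its column version, and (2), either the masses of the first kind in $e$ sum to at least $p(e)$, or both $\mathrm{row}(e)$ and $\mathrm{col}(e)$ are heavy. In both cases $\nu(e)\ge p(e)$.

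Hence $\nu/w$ is a fractional hitting set for the rectangles of profit $w$. The greedy algorithm uses at most $(1+\ln n)|\nu|/w$ points [17]. Summing over the profit values, the anchors weigh at most $L^2|\nu|=O(L^4\,\mathrm{Opt})$. This proves Lemma 1.

## 4 Slots

We enlarge the rectangles so that only polylogarithmically many shapes remain at each anchor.

### 4.1 Algorithm

Let $\mu(Z)$ be the weight of the anchors in a set $Z$, and let $|\mu|\le2n^2$ be their total weight. Put $\eta=L^{-9}$. Assign to each rectangle $e$ of a job in $\mathcal J'$ an anchor $(a,b)\in e$ of weight $p(e)$. The *signature* of a coordinate $r\ge a$ is the vector

$$\big(\lfloor\log_{1+\eta}\mu([a,r]\times D)\rfloor\big)_{D},$$

where $D$ ranges over the rows containing $b$. It is monotone in $r$, so it takes $O(L^2/\eta)$ values.

Write $X_e=[l_e,r_e]$. Move the right side of $e$ to the largest coordinate $r_e^+$ with the same signature as $r_e$. Call $(r_e,r_e^+]$ the *margin* of $e$. By construction,

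$$\mu((r_e,r_e^+]\times D)<\eta\,\mu(X_e\times D)\qquad\text{for every row }D\supseteq\mathrm{row}(e).\tag{3}$$

Move the other three sides symmetrically. Each move depends only on the anchor and on the coordinate being moved. The result is a slot of weight $p(e)$, adjacent to the job of $e$. Slots with the same anchor and shape are identified. There are $O(L^{44})$ slots per anchor, so in case (b) we have $w(\Sigma)=O(L^{48}\,\mathrm{Opt})$.

### 4.2 Analysis

**Lemma 5.** *Let $\mathcal I$ be a family of disjoint rectangles, each containing an assigned anchor whose weight equals its profit. We can delete members of total profit $O(\eta L^4|\mu|)$ so that, after the right sides are moved, no point lies in four of the remaining members.*

*Proof.* The members whose anchors lie in a set $Z$ have total profit at most $\mu(Z)$. Say that $e$ *swallows* $f$ if $Y_e\cap Y_f\ne\emptyset$ and $X_f$ lies in the margin of $e$. In this case their rows are nested. Put $F_D(t)=\mu([1,t]\times D)$, and note that $\sum_DF_D(N)\le L|\mu|$.

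*First deletion.* Delete each $f$ swallowed by some $e$ with $\mathrm{row}(f)\subseteq\mathrm{row}(e)$. By (3), this costs at most $\eta\sum_e\mu(X_e\times\mathrm{row}(e))\le\eta L|\mu|$.

A *triple* $(e,f,g)$ consists of remaining members such that $e$ swallows $f$ and $f$ swallows $g$. For a triple, write $A=\mathrm{row}(f)$ and $B=\mathrm{row}(g)$, so that $\mathrm{row}(e)\subsetneq A\subsetneq B$. Put

$$i=\lfloor\log\mu(X_e\times A)\rfloor,\qquad j=\lfloor\log\mu(X_f\times B)\rfloor.$$

Each of $i$ and $j$ takes $O(L)$ values.

*Second deletion.* Group the triples by $(A,B,i,j,\lfloor F_A(r_e)/2^i\rfloor)$. In each group, let $e^*$ maximize $r_e$. The distinct middle members $f$ of the group have disjoint $x$-intervals. Delete those with $l_f>r_{e^*}$, and the two rightmost of the others.

The members of the first kind all have their $x$-intervals in a single margin, namely the one reaching farthest to the right. So (3) bounds the cost per group by $3\eta2^{i+1}$. There are $O(F_A(N)/2^i)$ groups for fixed $A,B,i,j$, and the total cost is $O(\eta L^4|\mu|)$.

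Consider a triple whose middle member $f$ survives. We have $l_{e^*}\le r_e<l_f$, because $F_A(r_{e^*})-F_A(r_e)<2^i\le\mu(X_{e^*}\times A)$. So $X_{e^*}$ contains $X_f$ and also the $x$-interval of the next middle member of the group. Both intervals have mass at least $2^j$ in row $B$. Therefore

$$|F_B(t)-F_B(r_f)|<2^j\quad\Longrightarrow\quad t\in X_{e^*}.\tag{4}$$

*Third deletion.* For each triple whose middle member survives, delete $g$. To bound the cost, regroup these triples by $B$, $j$, the level of $A$, the side of $\mathrm{mid}(B)$ containing $A$, and $\lfloor F_B(r_f)/2^{j-1}\rfloor$.

We claim that all triples in a new group have the same row $A$. Otherwise take $(e,f,g)$ and $(e',f',g')$ such that $A=\mathrm{row}(f)$ lies between $\mathrm{mid}(B)$ and $\mathrm{row}(f')$. Let $e^*$ be the rectangle in (4) for the first triple. Then $Y_{g'}\supseteq A\supseteq Y_{e^*}$. By (3), every $t\in X_{g'}$ satisfies

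$$|F_B(t)-F_B(r_f)|<\eta2^{j+1}+2^{j-1}\le2^j.$$

By (4), $g'$ meets $e^*$, contradicting the disjointness of $\mathcal I$.

The triples in a new group also have the same $f$, since otherwise their values $F_B(r_f)$ would differ by at least $2^j$. So a group costs at most $\eta2^{j+1}$. There are $O(LF_B(N)/2^j)$ groups for fixed $B$ and $j$, and the total cost is $O(\eta L^3|\mu|)$.

No triple survives all three deletions. If a point lay in four of the enlarged rectangles, then three of the originals would lie to its left, at its height, with margins reaching it. They would form a triple. □

A family of rectangles with at most $\omega\ge2$ through any point can be partitioned into $4\omega(\omega-1)$ families of disjoint rectangles ([3]; see [8, Lemma 5]). So moving one side retains a disjoint subfamily of profit at least $(p(\mathcal I)-O(\eta L^4|\mu|))/24$. In case (b) the error term is $O(\mathrm{Opt}/L)$.

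Start with an optimal solution over $\mathcal J'$ and apply this argument once for each side. We obtain $\mathrm{Opt}_\Sigma=\Omega(\mathrm{Opt})$, which proves Lemma 2.

## 5 Choice Trees

### 5.1 Separating a Weighted Family

A *separation tree* for a family of disjoint rectangles is a rooted tree with a region at each non-root node. Each node has at most three children, and their regions are disjoint. Each rectangle has its own leaf and lies in every region on the path to that leaf.

**Lemma 6.** *Every family of $m\le n$ disjoint rectangles, whose weights are powers of two in $[1,2n]$, has a subfamily with an $\Omega(1/\log L)$ fraction of the weight that admits a separation tree of depth $O(\log2m)$.*

The proof uses the free cuts of Paterson and Yao [19]. Collecting the rectangles crossed by a cut, and sampling the cuts, are ideas from the unweighted guillotine theorem of Gajjala, Raman and Ray [12].

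*Proof.* Rank the coordinates of the family again, so that rows and columns have $O(\log2m)$ levels, and at most $L$. Regions transfer back by taking preimages under monotone maps of the axes.

Group the weights into the ranges $(L^{k-1},L^k]$, and keep the best residue of $k$ modulo 10. Let $W$ be the remaining weight. We obtain at most $L$ nonempty classes. Class $i$ has $m_i$ members, with weights in $(\tau_i/L,\tau_i]$, where $\tau_{i+1}\le\tau_i/L^{10}$. In particular, $m_i\le LW/\tau_i$.

*The cutting process.* We repeatedly cut a rectangular *cell* in two along a line, starting with the whole grid. A cut *crosses* a rectangle if it separates two adjacent points of it. A rectangle is *intact* until it is first crossed.

If a rectangle meets a cell and spans its width or its height, we can isolate their intersection by cuts that cross nothing. These cuts are *free*; all others are *paid*. Each round below begins by exhausting the free cuts. After that, a cell that meets a rectangle either lies inside it, and is never cut again, or contains one of its four corners.

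Process the classes in order. For class $i$, first perform $L$ *coarse rounds*. In such a round, consider each cell with more than $L^5$ intact members of class $i$. Choose an $x$-coordinate with at most half of them strictly on either side, and cut on both sides of that coordinate. The resulting cell of width one is dissolved by the next free cuts. These rounds use at most $2m_i/L^4$ paid cuts.

Then perform one *local round*. Each cell now has $k\le L^5$ intact members of class $i$. Split them recursively by median $x$-coordinates as in [2], assigning each to the first median that it meets. Choose the heaviest of the $O(\log L)$ recursion levels. On that level, the groups of different medians have disjoint $x$-ranges, and the members of one group have disjoint $y$-intervals. So at most $5k$ cuts turn each chosen member into a cell, without crossing any chosen member.

In each round, a rectangle is exposed to paid cuts in at most four cells. Hence it is crossed $O(L^6)$ times in total.

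*Case 1: weight at least $W/3$ is intact at the start of its own local round.* The chosen members weigh $\Omega(W/\log L)$ and are leaves of the binary tree of cuts. Prune this tree to those leaves, suppressing nodes with one child.

We balance it in the standard way, using regions $C_u\setminus C_v$, where $C_u$ is the cell of a node $u$, and $v$ is a descendant of $u$ or is absent. If $v$ is absent, let $t$ be the deepest node holding more than half of the members. Split into $C_u\setminus C_t$ and the cells of the two children of $t$.

If $v$ is present, choose a node $t$ on the path from $u$ to $v$, with successor $t'$ on that path, such that each of $C_u\setminus C_t$ and $C_{t'}\setminus C_v$ holds at most half of the members. Split into these two regions and the cell of the other child of $t$. The number of members halves within two steps, so the depth is $O(\log2m)$.

*Case 2: otherwise.* Weight at least $W/3$ is crossed before its local round by cuts of one orientation. The rest of the argument is symmetric in the axes, so assume that these cuts are horizontal.

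View each paid horizontal cut as a segment. For every $i$, if the cut was made after the coarse rounds of class $i$, remove from it the portions crossing members of class $i$. Call the resulting segments *bars*. Only bars from cuts made before the local round of class $i$ can cross a member of that class. The number of such bars is at most

$$2m_i/L^4+O(L^6)\sum_{j<i}m_j.$$

Call $g$ *bad* if it is crossed by a bar whose $x$-range does not contain $\mathrm{col}(g)$. In that case $\mathrm{col}(g)$ contains an endpoint of the bar. The rectangles crossed by one bar have distinct columns, so a bar makes at most $2L$ rectangles bad. The bad weight in class $i$ is therefore at most

$$2L\tau_i\Big(2m_i/L^4+O(L^6)\sum_{j<i}m_j\Big)=O(W/L^2).$$

Summing over the classes, weight $\Omega(W)$ is not bad and is crossed by between 1 and $O(L^6)$ bars. For some $\omega\ge1$, the rectangles that are not bad and are crossed by at least $\omega$ and fewer than $2\omega$ bars weigh $\Omega(W/\log L)$. Restrict attention to these.

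Activate each bar independently with probability $1/(4\omega)$. Rectangles with the same column have disjoint $y$-intervals; order them from bottom to top. Keep $g$ if no active bar crosses it, while each of its at most two neighbors in this order is crossed by an active bar. These events involve disjoint sets of bars, so $g$ is kept with probability at least $\frac12(1-e^{-1/4})^2$.

Fix a choice that keeps weight $\Omega(W/\log L)$. No active bar crosses a kept rectangle. Between any two kept rectangles with column $D$ there is an active bar spanning $D$.

Build the separation tree by recursion on the columns. At column $D$, the current members have their $x$-intervals in $D$. The active bars spanning $D$ divide them into horizontal slabs. Separate the slabs by repeated three-way splits: the median slab, the slabs below it, and the slabs above it. Each such step either isolates a slab or halves the number of members.

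An isolated slab has at most one member $g$ with column $D$. Split it into $g$, the points left of $\mathrm{mid}(D)$ outside $g$, and the points right of $\mathrm{mid}(D)$ outside $g$. Recurse on the two child columns. Along any path there are at most $\log m$ halving steps and two other steps per column level. The depth is $O(\log2m)$. □

### 5.2 Algorithm

Let $T=\lceil\log L\rceil$. Divide the $L$ levels into at most $T$ bands of at most $\lceil L/T\rceil$ consecutive levels. The *type* of a slot $s$ is the pair of bands containing the levels of $\mathrm{col}(s)$ and $\mathrm{row}(s)$. We build one choice tree per type.

The parts of the root are the *blocks*: products of a column and a row at the top levels of the two bands. Every slot of the type lies in one block and contains the point $(\mathrm{mid}(\mathrm{col}(s)),\mathrm{mid}(\mathrm{row}(s)))$. So a block holds at most $4^{\lceil L/T\rceil}$ disjoint slots of the type. Let $\Delta=O(L/T)$ be the depth that Lemma 6 gives for a family of this size.

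To limit the number of children we align the regions to a coarse grid, as Chuzhoy and Ene [10] do. Put $\varepsilon=L^{-53}$. For a part $P$, let $w(P)$ be the weight of the slots contained in $P$. Each of these slots places its weight on the endpoints of its two intervals. Greedily partition each axis into $O(1/\varepsilon)$ intervals, called *bins*, each of which is a single coordinate or has weight at most $\varepsilon w(P)$. A region $A\setminus B$ is *aligned* if the intervals defining $A$ and $B$ are unions of bins.

Give $P$ a blank child and one leaf for each slot contained in it. Unless $P$ is $\Delta$ steps below its block, also give it one child for each collection of at most three disjoint aligned regions. The parts of that child are the intersections of these regions with $P$.

### 5.3 Analysis

Each part has $L^{O(1)}$ internal children. So the tree has size $n^{O(1)}L^{O(\Delta)}=n^{O(1)}$ and depth at most $\Delta+1\le L$.

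Take an optimal matched family of disjoint slots and keep its heaviest type. Apply Lemma 6 in each block. This leaves weight $\Omega(\mathrm{Opt}_\Sigma/\log^3L)$.

Follow the separation trees inside the choice tree of that type. At a part $P$, replace each region $A\setminus B$ by $A^-\setminus B^+$. Here $A^-$ is the largest aligned rectangle in $A$, and $B^+$ is the smallest aligned rectangle containing $B$. The regions only shrink, so they stay disjoint. At a leaf of a separation tree, select its slot if the current part still contains it, and select the blank child otherwise.

A slot that is first lost at $P$ has an endpoint in a non-singleton bin containing an endpoint of $A$ or $B$. There are at most 24 such bins for the three regions, so the loss at $P$ is at most $24\varepsilon w(P)$. The selected parts at any one depth are disjoint. Hence the total loss is at most $24\varepsilon\Delta\,w(\Sigma)=O(\mathrm{Opt}_\Sigma/L^2)$. This proves Lemma 3.

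## 6 Rounding

### 6.1 Algorithm

The relaxation and the sampling rule follow Garg, Konjevod and Ravi [13], applied to a tree of recursive choices as in [15]. The new ingredient is the analysis.

There is a variable $y(v)\ge0$ for each node, and a variable $z(\ell,J)\ge0$ for each labeled leaf $\ell$ and each job adjacent to its slot. Write $z(v,J)$ and $z(P,J)$ for the sums over the leaves below a node $v$ and a part $P$. Throughout, a node counts as being below itself. We maximize $\sum_{\ell,J}p(J)z(\ell,J)$ subject to $y(\mathrm{root})=1$ and

$$\begin{aligned}
\sum_{c\text{ child of }P}y(c)&=y(v)&&\text{for each part }P\text{ of each node }v,\\
\sum_Jz(\ell,J)&=y(\ell)&&\text{for each labeled leaf }\ell,\\
z(v,J)&\le y(v)&&\text{for each node }v\text{ and job }J.
\end{aligned}\tag{5}$$

An outcome with a matching gives a feasible solution after its unmatched leaves are replaced by blanks. So the LP value $V^*$ is at least $V$.

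Solve the LP and remove the nodes with $y=0$. Sample an outcome from the root downwards. In each part of a selected node $v$, independently select one child, taking $c$ with probability $y(c)/y(v)$. Each node $v$ is then selected with probability $y(v)$. Return a maximum weight matching for the outcome.

### 6.2 Analysis

The leaves that $z$ assigns to one job may be strongly positively correlated. We reduce the correlation by moving the job's assignment to other leaves with the same slot. We then exhibit a large fractional matching. Put

$$\kappa=\frac1{4K},\qquad h=1+\lceil\log4K\rceil,\qquad \varphi=\frac1{16h},\qquad \rho=\frac{\varphi\kappa}{24K^2}.$$

**Checkpoints.** Let $\Lambda(u,s)$ be the set of leaves below $u$ labeled $s$. An outcome contains at most one such leaf. So $\pi_u(s)=y(\Lambda(u,s))/y(u)$ is the probability of selecting $s$, given that $u$ is selected.

Discard the leaves of the slots with $\pi_{\mathrm{root}}(s)<\kappa$. Their contribution to $V^*$ is at most $\kappa w(\Sigma)\le V^*/4$. Discarding is only an accounting step and does not change $y$ or $z$.

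For each other slot $s$, define *checkpoints* along the paths to its leaves. The root is a checkpoint. After a checkpoint $u$, the next one is the first node $v$ with $\pi_v(s)>2\pi_u(s)$. Whether a node is a checkpoint depends only on the node and on $s$. A path has at most $h$ checkpoints, and each has $\pi_u(s)\ge\kappa$.

The *stage* of a checkpoint $u$ on a path runs from $u$ up to, but excluding, the next checkpoint, or to the leaf if there is none. The *lines of the stage* are the four border lines, together with the lines of all parts that the path enters from nodes in this stage or an earlier one.

Fix a point of each slot as its *marker*. For a checkpoint $u$ of $s$ and one of the four directions, let $d(\ell)$ be the distance from the marker of $s$ to the nearest line in that direction, among the lines of the stage of $u$ on the path to $\ell\in\Lambda(u,s)$. Call $\ell$ *extreme* if, for some checkpoint $u$ and direction,

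$$y(\{\ell'\in\Lambda(u,s):d(\ell')\le d(\ell)\})<\varphi\,y(\Lambda(u,s)).$$

For fixed $u$, $s$ and direction, these leaves have total $y$-value less than $\varphi\,y(\Lambda(u,s))$. Each leaf has at most $h$ checkpoints. So discarding the extreme leaves costs at most $4\varphi hV^*=V^*/4$.

**Stopping nodes.** Fix a job $J$; all notation from here on depends on $J$. For a node $u$, place mass

$$\sigma_u(s)=\frac1{y(u)}\sum_{\ell\in\Lambda(u,s)}z(\ell,J)$$

at the marker of each slot $s$. By (5), the total mass is at most 1. Say that $s$ is *$u$-near* a line if the strip between that line and the marker of $s$, including the marker's coordinate, has mass at most $\rho$. The slots that are $u$-near one line have total mass at most $2\rho$.

For a checkpoint $u$ of $s$ that is not a leaf, let $G(u,s)$ consist of the leaves $\ell\in\Lambda(u,s)$ such that $s$ is $u$-near a line of the stage of $u$ on the path to $\ell$. For a leaf $u$ labeled $s$, let $G(u,s)=\{u\}$.

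For an undiscarded leaf $\ell$ labeled $s$, let $\mathrm{stop}(\ell)$ be its first checkpoint $u$ with $\ell\in G(u,s)$. If there is none, let $\mathrm{stop}(\ell)=\ell$. A slot near a line is also near every closer line on the same side. Since $\ell$ is not extreme, the node $u=\mathrm{stop}(\ell)$ satisfies

$$y(G(u,s))\ge\varphi\,y(u)\,\pi_u(s).\tag{6}$$

Put $a(u)=\sum_{\ell:\,\mathrm{stop}(\ell)=u}z(\ell,J)/y(u)$, which is at most 1. A step from a node $v$ to a child of its part $P$ has *charge*

$$a(v)+\frac{z(v,J)-z(P,J)}{y(v)}\le2.$$

Let $C(u)$ be the total charge on the path from the root to $u$.

**Lemma 7.** *There is a number $B=O(\log^2K)$, independent of $J$, such that the undiscarded leaves with $C(\mathrm{stop}(\ell))>B$ carry at most a quarter of $z(\mathrm{root},J)$.*

*Proof.* Fix a node $u$ and a point $q$. In the random outcome, given that $u$ is selected, walk down from $u$ through the parts containing $q$ for as long as possible.

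From any node $v$ on this walk, the expected remaining charge is at most 2. Indeed, the terms $a(\cdot)$ have expected sum at most $z(v,J)/y(v)\le1$. The other terms telescope in expectation to at most the same quantity.

By Markov's inequality, the remaining charge exceeds 4 with probability at most $1/2$. Each step costs at most 2, so iterating, as in the John–Nirenberg inequality, shows that the total exceeds $6k$ with probability at most $2^{-k}$. Apply (5) at the nodes where the total first exceeds $6k$. The leaves below these nodes have total $z(\cdot,J)$-value at most

$$2^{-k}y(u).\tag{7}$$

For each $u$, greedily choose at most $1/\rho$ coordinates on each axis that meet every strip of $\sigma_u$-mass greater than $\rho$. Let $Q_u$ be the product of the two sets, so that $|Q_u|\le\rho^{-2}$.

Now suppose that $C(\mathrm{stop}(\ell))>6kh$, and let $s$ be the slot of $\ell$. Some checkpoint $u$ strictly above $\mathrm{stop}(\ell)$ has a stage whose outgoing steps have total charge greater than $6k$. Since $\ell\notin G(u,s)$, the slot $s$ is $u$-near no line of this stage.

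The lines of the stage divide the grid into boxes. The box containing the marker of $s$ is the intersection of two strips, each of mass greater than $\rho$. So it contains a point $q\in Q_u$, and $z(u,J)>\rho\,y(u)$. The point $q$ lies in every part that the path enters during the stage. Hence $\ell$ is counted in (7) for the pair $(u,q)$.

Summing (7) over all such pairs gives at most

$$\rho^{-3}2^{-k}\sum_uz(u,J)\le\rho^{-3}2^{-k}(K+1)\,z(\mathrm{root},J).$$

Take $k=\lceil\log(4(K+1)\rho^{-3})\rceil$ and $B=6kh$. □

For each job, discard the assignments $z(\ell,J)$ described in Lemma 7. The remaining assignments have total profit at least $V^*/4$.

**Moving the assignment.** Let $\zeta(u,s)$ be the remaining $z(\cdot,J)$-value of the leaves labeled $s$ that stop at $u$. Spread it over $G(u,s)$ in proportion to $y$:

$$z^u(\ell)=\zeta(u,s)\,\frac{y(\ell)}{y(G(u,s))}\qquad(\ell\in G(u,s)).$$

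Put $z^u(\ell)=0$ for all other leaves. Let $R^u$ be the sum of $z^u(\ell)/y(\ell)$ over the selected leaves, and put $g(u)=\mathbb E[R^u]=\sum_s\zeta(u,s)$. Then $g(u)\le a(u)y(u)$, and $g(u)>0$ implies $C(u)\le B$.

**Lemma 8.** *For each leaf $\ell$ below $u$, we have $\mathbb E[R^u\mid\ell\text{ selected}]\le2a(u)/\varphi+1/K$.*

*Proof.* Fix $s$ with $\zeta(u,s)>0$. Let $v$ be the last node on the path from $u$ to $\ell$ that has a leaf of $G(u,s)$ below it. Given $\ell$, no leaf of $G(u,s)$ outside the subtree of $v$ is selected, because each node has at most one part containing $s$. If $v\ne\ell$, the leaves of $G(u,s)$ below $v$ are either excluded by $\ell$ or independent of $\ell$ given $v$. So in all cases the outcome meets $G(u,s)$ with conditional probability at most $\pi_v(s)$. By (6), $s$ contributes at most

$$\frac{\zeta(u,s)}{\varphi\,y(u)}\cdot\frac{\pi_v(s)}{\pi_u(s)}.$$

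The slots with $\pi_v(s)\le2\pi_u(s)$ contribute at most $2a(u)/\varphi$ together.

For any other slot, the stage of $u$ ends strictly before $v$. Its lines are then border lines or lines of parts on the path to $\ell$, and there are at most $12K$ of those. Since $G(u,s)$ has a leaf below $v$, the slot is $u$-near one of them. These slots have total mass at most $24K\rho$. As $\zeta(u,s)\le y(u)\sigma_u(s)$ and $\pi_u(s)\ge\kappa$, they contribute at most $24K\rho/(\varphi\kappa)=1/K$. □

**The second moment.** Let $R_J=\sum_uR^u$, and fix $u$ with $g(u)>0$. If $u'$ is $u$ or an ancestor of $u$, Lemma 8 gives

$$\mathbb E[R^uR^{u'}]=\sum_\ell z^u(\ell)\,\mathbb E[R^{u'}\mid\ell\text{ selected}]\le g(u)\Big(\frac{2a(u')}\varphi+\frac1K\Big).$$

These terms sum to at most $g(u)(2(B+1)/\varphi+2)$.

Suppose instead that $u$ and $u'$ are incomparable, with lowest common ancestor $v$. If they lie below the same part of $v$, they are never both selected. Otherwise their subtrees are sampled independently given $v$, and $\mathbb E[R^uR^{u'}]=g(u)g(u')/y(v)$. Let $P$ be the part of $v$ above $u$. The values $g(u')$ below the other parts of $v$ sum to at most $z(v,J)-z(P,J)$. So the incomparable terms sum to at most $g(u)C(u)\le g(u)B$.

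Each pair of comparable nodes occurs at most twice in the expansion of $R_J^2$. We conclude that

$$\mathbb E[R_J^2]\le H\,\mathbb E[R_J],\qquad\text{where }H=\frac{4(B+1)}\varphi+B+4=O(\log^3K).\tag{8}$$

**The matching.** Let $z'(\ell,J)=\sum_uz^u(\ell)$, computed for the job $J$. A leaf $\ell$ labeled $s$ receives assignments only from its checkpoints and from itself. For each such node $u$, the values $\zeta(u,s)$ of all jobs sum to at most $y(u)\pi_u(s)$. By (6),

$$\sum_J\frac{z'(\ell,J)}{y(\ell)}\le\frac{h+1}\varphi\le H.$$

In the sampled outcome, give the pair $(\ell,J)$ the value $z'(\ell,J)/(y(\ell)\max\{H,R_J\})$. This is a fractional matching that covers $J$ to the extent $\min\{R_J/H,1\}$. Using $\min\{t,1\}\ge t-t^2/4$ and (8), its expected weight is at least

$$\frac3{4H}\sum_Jp(J)\,\mathbb E[R_J]\ge\frac{3V^*}{16H}.$$

In a bipartite graph, a maximum weight matching is at least as heavy as any fractional matching. This proves Lemma 4 and completes the proof of Theorem 1.

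## 7 Integrality Gap

Fix $q\ge2$ and let $k=q^2$. Write the coordinates as strings $x,y\in[q]^k$. Order the $x$-axis lexicographically by $x_1,\dots,x_k$, and the $y$-axis by $y_k,\dots,y_1$.

A rectangle of *class* $j\in[k]$ is obtained by fixing $x_1,\dots,x_j$ and $y_j,\dots,y_k$. Include all such rectangles, with unit profits. A job consists of the $q^2$ rectangles of class $j$ that agree in all fixed digits except $x_j$ and $y_j$. Each class has $q^{k-1}$ jobs, and $n=kq^{k+1}$.

Every point lies in $k$ rectangles, and every job has $k$ rectangles. So setting all variables to $1/k$ is feasible, with value $kq^{k-1}$.

Now fix a feasible integral solution and draw a uniformly random point $(x,y)$. Exactly one job of class $j$ has a rectangle containing it. Let $S_j$ be the event that this job is scheduled. The profit of the solution is $q^{k-1}\sum_j\Pr[S_j]$.

Let $A_j$ be the event that $S_j$ holds and the scheduled rectangle agrees with the point in the digit $x_j$. Define $B_j$ likewise for $y_j$. If $j<j'$, then $A_j$ and $B_{j'}$ cannot both hold. Otherwise the two scheduled rectangles would agree on all digits fixed by both, and they would intersect.

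Let $a$ be the first index for which $A_a$ holds, or $k$ if there is none. Let $b$ be the last index for which $B_b$ holds, or 1 if there is none. Then $b\le a$.

Given $y$, the event "$S_j$ and $j\le a$" depends only on $x_1,\dots,x_{j-1}$. Conditioned on it, $A_j$ has probability $1/q$. At most one index $j\le a$ satisfies $A_j$, so $\sum_j\Pr[S_j,\ j\le a]\le q$. Symmetrically, $\sum_j\Pr[S_j,\ j\ge b]\le q$.

Every index is at most $a$ or at least $b$. Hence $\sum_j\Pr[S_j]\le2q$, and the gap is at least $k/(2q)=q/2$. Since $\log n=\Theta(q^2\log q)$, Theorem 2 follows.

The fractional solution above is the average of the $k$ classes, each of which is a family of disjoint rectangles. The gap therefore persists even if we add every inequality that is valid for MWISR.
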